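\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newtheorem{theorem}{Theorem}

\title{CCN Interest Forwarding without Exploration:\\
the Average Delay of Answered Interests Is a Confidence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Multi-Armed Bandit model of interest forwarding, the cost of an action is the delay with which that cost is observed. The average delay of the answered interests is therefore biased downwards. We ask how much exploration this bias provides by itself, and find that the answer is universal. For a Poisson stream of rate $\rho$ and any delay distribution with finite mean, the probability that this average \emph{ever} exceeds the mean by $x$ is at most $e^{-\rho x}$. This bound is sharp, and the same exponent holds in slotted time. As a result, a greedy algorithm with no initial phase, no randomization, no bonus and no parameter achieves a long-run mean delay within $5/2$ slots of the optimum, for any number of routers and any delay distributions. It only has to stop the clock of a router that is not in use. Without this precaution the loss is unbounded. For two routers with gap $\Delta$ and growing variances, its error probability tends to $\frac12e^{-2\Delta}$. Slowing the clocks gives logarithmic regret with no bound on the delays, and we find the exact threshold for the rate of slowing.
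\end{abstract}

\noindent\textbf{Key-words:} Content Centric Networks, Interest Forwarding, Bandits with Delays, Greedy Algorithm, Infinite-Server Queue, Maximal Inequality

\section{Introduction}

In a Content-Centric Network (CCN) \cite{J09} a user requests a chunk of content by sending an interest, which several neighbour routers may be able to satisfy. Avrachenkov and Jacko \cite{AJ12} modelled the choice of the router as a Multi-Armed Bandit (MAB) problem in which the cost of an action is the time one waits for its outcome. Their three algorithms rank the routers by the same statistic, the average delay of the interests answered so far. We call it the \emph{answered average}. Exploration is added on top of it, by randomization or by a confidence term as in \cite{ACF02}.

The answered average is biased, because short delays come back first. In later work on outcome-dependent delays \cite{LSKM21,SCLM25,H26} this kind of bias is an obstacle. The algorithms there fill in or wait for the missing outcomes and add confidence terms based on a known range of the costs. Yet when the cost is the delay, the bias has the sign that an exploration bonus should have. In the present work we ask whether it can replace the bonus.

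It can. Our main result says that the answered average of a steady stream of interests is a lower confidence bound for the mean delay, simultaneously at all times, up to an error of the order of one interarrival time. The error has an exponential tail, and the bound involves neither the range, nor the variance, nor the mean of the delays. We deduce that a greedy algorithm loses at most $5/2$ slots per interest in the long run. A slot is the time needed to generate one packet, so this loss is small when a round trip takes many slots.

To our knowledge, neither the inequality nor such a guarantee for a greedy algorithm was known. With immediate feedback, greedy algorithms typically fail \cite{BHSS23,SXZ25}, and their loss is proportional to the scale of the costs. Known positive results rely on diverse contexts \cite{BBK21}, on a large number of arms \cite{BHJK20}, or on optimistic initial values and regularization chosen by the designer \cite{SB98,ZLW26}. The closest work on our model is \cite{SCLM25}, which gives nearly optimal regret bounds for delays with a known maximum. Our bounds need no maximum, and we compare the two in Section~\ref{sec:log}. The bias of averages over completed jobs has long been known in parallel simulation \cite{GH91}.

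We borrow several ideas. The main proof adapts the reverse-martingale proof of Daniels' theorem on the uniform empirical process \cite{D45,SW86}; see \cite{MR21} for other confidence sequences built in reverse time. The product used in it resembles the betting martingales of \cite{WR24}. Holding observations in a queue for each arm goes back to \cite{JGS13}, where it serves to simulate a problem without delay. Here it serves to preserve the effect of the delay.

Section~\ref{sec:model} gives the model and the algorithms. Section~\ref{sec:avg} studies the answered average of one router. Section~\ref{sec:greedy} applies the results to greedy forwarding, and Section~\ref{sec:log} gives the logarithmic bound. We conclude in Section~\ref{sec:concl}. All proofs are in the Appendix.

\section{Model and interest forwarding strategies}
\label{sec:model}

We use the model of \cite{AJ12}. In each slot $t=0,1,\dots$ one interest is sent to a router $I_t\in\{1,\dots,K\}$. The $i$-th interest sent to router $k$ is answered after $X_{k,i}$ slots. These delays are independent, and $X_{k,i}$ has distribution $F_k$ on $\{1,2,\dots\}$, with finite mean $\mu_k$ and possibly infinite variance $\sigma_k^2$. Let $*$ be a router with the smallest mean, and let $\Delta_k=\mu_k-\mu_*$. Let $N_k(t)$ be the number of interests sent to router $k$ before slot $t$. The regret is
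\[
R(T)=\sum_k\Delta_k\,\EE N_k(T).
\]

By the \emph{plain greedy} algorithm we mean the $\eps$-greedy algorithm of \cite{AJ12} with $\eps=0$. After a Round Robin phase of $t_0$ slots, it chooses in slot $t$ the router with the smallest average over the replies received by the end of slot $t-1$.

We make one change to this average. The age of an interest will be measured by the number of later interests sent \emph{to the same router}, so that the clock of a router is frozen while the router is not in use. For an integer $\lambda\ge1$, define
\begin{equation}\label{eq:A}
A_k^\lambda(n)=\frac{\sum_{i\ge1}X_{k,i}\,1\{i+\lambda X_{k,i}\le n\}}{\sum_{i\ge1}1\{i+\lambda X_{k,i}\le n\}},
\qquad Z_k^\lambda=\sup_{n\ge0}A_k^\lambda(n),
\end{equation}
with $0/0=0$. The basic case is $\lambda=1$. For a router that is used in every slot, $A^1_k$ is exactly the answered average of \cite{AJ12}. A larger $\lambda$ slows the clock.

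The quantity $A_k^\lambda(N_k(t))$ is known at slot $t$. Indeed, the $n$-th interest to router $k$ is sent at least $n-i$ slots after the $i$-th. So every reply counted in (\ref{eq:A}) has arrived by the end of the slot in which the $n$-th interest is sent.

\paragraph{Algorithm frozen greedy}
\begin{enumerate}
\item \textbf{Initialization:} Take $\lambda=1$, or any other positive integer.
\item \textbf{for each slot $t\ge0$ do}
\item Give each router $k$ the index $A_k^\lambda(N_k(t))$.
\item Use the router of smallest index, breaking ties in favour of the smallest $k$.
\item \textbf{end for}
\end{enumerate}

\paragraph{Algorithm tuned frozen greedy}
\begin{enumerate}
\item \textbf{Initialization:} Take a nondecreasing sequence of positive integers $\lambda_t$.
\item \textbf{for each slot $t\ge0$ do}
\item Give each router $k$ the index $A_k^{\lambda_t}(N_k(t))$.
\item Use the router of smallest index, breaking ties in favour of the smallest $k$.
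\item \textbf{end for}
\end{enumerate}

\section{Analysis of the answered average}
\label{sec:avg}

In this section there is one router and we drop the subscript $k$. If the delays are at most $D$ and $n\ge\lambda D$, then
\begin{equation}\label{eq:bias}
\EE\sum_{i\ge1}(X_i-\mu)1\{i+\lambda X_i\le n\}=\EE[(X-\mu)(n-\lambda X)]=-\lambda\sigma^2 .
\end{equation}
Thus the answered average carries a hidden bonus of about $\lambda\sigma^2/n$. A noisier router receives a larger bonus, and the following results show that it is always large enough.

The cleanest statement is in continuous time. It concerns the average service time of the customers who have left an initially empty $M/G/\infty$ queue.

\begin{theorem}\label{thm:poisson}
Let interests be sent at the points $s_1<s_2<\cdots$ of a Poisson process of rate $\rho$ on $(0,\infty)$. Let their delays $X_i\ge0$ be i.i.d.\ real random variables with finite mean $\mu$, independent of the sending times. Let $\widetilde A(t)$ be the average of the $X_i$ with $s_i+X_i\le t$, or zero if there are none. Then, for every $x>0$,
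\begin{equation}\label{eq:poisson}
\PP\Big[\sup_{t>0}\widetilde A(t)\ge\mu+x\Big]\le e^{-\rho x}.
\end{equation}
For every $\rho$ and $x$, the supremum of the left-hand side over all delay distributions equals $e^{-\rho x}$.
\end{theorem}

The ordinary running mean satisfies no nontrivial bound in terms of $x$ alone, since its first value can exceed $\mu+x$ with probability arbitrarily close to one. Theorem~\ref{thm:poisson} averages the same numbers. It only takes them in the order in which they come back.

In slotted time we obtain the same bound at any fixed time, and the same exponent uniformly in time. Put
\[
\psi(x)=\Big(1+\frac x2\Big)^2e^{-x}.
\]
This function decreases from $\psi(0)=1$, and $\int_0^\infty\psi(x)\,dx=5/2$.

\begin{theorem}\label{thm:slot}
For every delay distribution on $\{1,2,\dots\}$ with finite mean, $A^\lambda(n)\to\mu$ almost surely as $n\to\infty$. For all $x>0$ and $n\ge0$,
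\begin{equation}\label{eq:slot}
\PP[A^\lambda(n)\ge\mu+x]\le e^{-\lambda x},
\qquad
\PP[Z^\lambda\ge\mu+x]\le\psi(\lambda x).
\end{equation}
In particular, $\mu\le\EE Z^\lambda\le\mu+5/(2\lambda)$. For every $\lambda$ and $x$, the supremum of the first probability over $n$ and over all delay distributions equals $e^{-\lambda x}$.
\end{theorem}

When the delays are spread over many slots, the maximal excess has a limit law that does not depend on the shape of their distribution. We call a sequence of delay distributions \emph{spreading} if their variances are finite, $\sigma\to\infty$, and $(X-\mu)/\sigma$ converges in distribution to a random variable $Y$ with $\EE Y^2=1$. The shifted negative binomial distributions used in \cite{AJ12} are spreading if $p\to0$ with $r$ fixed, or if $r\to\infty$ with $p$ fixed.

\begin{theorem}\label{thm:limit}
Along any spreading sequence, with $\lambda$ fixed,
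\[
\PP[Z^\lambda>\mu+x]\to e^{-2\lambda x}\qquad\text{for every }x>0 .
\]
\end{theorem}

\section{Forwarding without exploration}
\label{sec:greedy}

Let $\Delta_\infty=\limsup_{t\to\infty}\Delta_{I_t}$ be the largest gap among the routers that are used infinitely often.

\begin{theorem}\label{thm:greedy}
For any $K$ and any delay distributions with finite means, the frozen greedy algorithm has the following properties.
\begin{enumerate}
\item[(a)] For every $x>0$,
\[
\PP[\Delta_\infty\ge x]\le\psi(\lambda x),
\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac{R(T)}T\le\frac5{2\lambda}.
\]
The supremum of $\PP[\Delta_\infty\ge x]$ over all instances is at least $e^{-\lambda x}$.
\item[(b)] Let $V=\sum_{k:\Delta_k>0}(\sigma_k^2+\mu_k\Delta_k)$. For every $T$,
\[
R(T)\le\frac{6T}\lambda+12\lambda V .
\]
\item[(c)] Fix $K$ and $\lambda$, let each $F_k$ run through a spreading sequence, and suppose that $\Delta_k\to\delta_k<\infty$. With probability tending to one, a single router is used infinitely often. Its distribution converges to that of
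\[
\arg\min_k\Big(\delta_k+\frac{\xi_k}{2\lambda}\Big),
\]
where the $\xi_k$ are independent exponential variables of mean one. For two routers with limiting gap $\delta>0$, the probability of settling on the worse one tends to $\frac12e^{-2\lambda\delta}$.
\end{enumerate}
\end{theorem}

For example, with $\lambda=1$ the probability of settling on a router that is ten or more slots slower than the best is below $0.002$, whatever the distributions are. In part (c) the gaps become negligible compared with the standard deviations, and still the error probability has a limit in which the variances do not appear.

Part (b) controls the transient period. If $0<V<\infty$, the choice $\lambda=\lceil\sqrt{T/(2V)}\,\rceil$ gives
\begin{equation}\label{eq:sqrt}
R(T)\le17\sqrt{VT}+12V .
\end{equation}
Any upper bound on $V$ can be used in its place. There is no logarithmic factor in (\ref{eq:sqrt}), and the variance of the best router may be infinite.

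Freezing the clocks is essential. Under the plain greedy algorithm, the long delays of an unused router keep arriving, so its bonus disappears just when it is needed.

\begin{theorem}\label{thm:plain}
For every $r\ge5$ and every $x>0$ there are two routers with bounded delays and gap at least $x$ such that, with probability at least $1/4$, the plain greedy algorithm with $t_0=2r$ never uses the better router after the initial phase.
\end{theorem}

\section{Logarithmic bound for the tuned frozen greedy algorithm}
\label{sec:log}

With a fixed $\lambda$ the regret may grow linearly, with a slope of at most $5/(2\lambda)$. Slowing the clocks logarithmically removes the linear term. For a suboptimal router $j$, let
\[
g_j(u,m)=\EE\big[(X_{j,1}-m)(u-X_{j,1})^+\big],
\qquad
u_j=\inf\{u>0:\ g_j(u,\mu_*)>0\}.
\]

\begin{theorem}\label{thm:log}
Let the delay distributions have finite means, and let $\Delta_j>0$. Then $u_j$ is finite and $u_j\le\mu_j+\sigma_j^2/\Delta_j$.
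\begin{enumerate}
\item[(a)] If $\liminf_{t\to\infty}\lambda_t/\ln t>1/\Delta_j$, the tuned frozen greedy algorithm satisfies
\[
\limsup_{T\to\infty}\frac{\EE N_j(T)}{\lambda_T}\le u_j .
\]
In particular, if $\lambda_t=\lceil a\ln(t+2)\rceil$ and $a\Delta_j>1$, then $\EE N_j(T)\le(au_j+o(1))\ln T$.
\item[(b)] Let $\lambda_t=\lceil a\ln(t+2)\rceil$, where $a,\Delta>0$ and $a\Delta<1$. For every $\gamma<1-a\Delta$ there are two routers with bounded delays and gap $\Delta$ for which $R(T)\ge T^\gamma$ for all large $T$.
\end{enumerate}
\end{theorem}

Let $d$ be a known lower bound on the positive gaps. For delays bounded by $D$, the tuning of $\eps$-greedy given in \cite{AJ12} sends asymptotically more than $(8D^2/d^2)\ln T$ interests to every suboptimal router. With $a$ close to $1/d$, our coefficient is close to $u_j/d\le D^2/(d\Delta_j)$. It stays finite for unbounded delays, even with infinite variance. If no $d$ is known, any sequence with $\lambda_t/\ln t\to\infty$ gives $R(T)=O(\lambda_T)$ on every instance.

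In our units, the bound of \cite{SCLM25} has a leading term of order $\sum_jD^2\ln T/\Delta_j$, up to a further logarithmic factor. Both (\ref{eq:sqrt}) and Theorem~\ref{thm:log} remove the dependence on $D$ from the algorithm and from the bound. On the other hand, the algorithm of \cite{SCLM25} needs no knowledge of the gaps and has a nearly optimal additive term, which we do not claim for ours.

\section{Conclusion}
\label{sec:concl}

We have shown that the answered average is a confidence bound whose error is measured in interarrival times and does not grow with the scale of the delays. For interest forwarding, this means that a user who freezes the clocks of unused routers can act greedily and lose at most $5/2$ slots per interest. For bandit theory, it gives a setting in which the selection bias caused by delays supplies the exploration. Since (\ref{eq:A}) can also be computed when feedback is immediate, the results on the frozen algorithms apply to ordinary bandits with positive integer costs as well.

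The bound is exact for Poisson streams. In slotted time the exponent is exact, but we do not know whether the factor $(1+x/2)^2$ in $\psi$ can be removed. This would replace $5/2$ by $1$.

\appendix
\section{Appendix: Proofs}

\subsection{Auxiliary Material}
\label{app:aux}

We use the following standard facts.

\begin{enumerate}
\item[(F1)] \emph{Ville's inequality.} A nonnegative supermartingale $Q_1,\dots,Q_n$ satisfies $\PP[\max_iQ_i\ge1]\le\EE Q_1$.
\item[(F2)] \emph{Hoeffding's inequality.} If $S$ is a sum of $n$ independent variables, each with values in an interval of length $c$, then $\PP[S\le\EE S-\eta]\le\exp(-2\eta^2/(nc^2))$ for $\eta>0$.
\item[(F3)] \emph{Maximal inequalities.} If $S_j$ are the partial sums of i.i.d.\ centred variables of variance $\sigma^2$, then $\PP[\max_{j\le n}S_j\ge\eta]\le n\sigma^2/\eta^2$ and $\PP[\sup_{j\ge n}S_j/j\ge\eta]\le\sigma^2/(n\eta^2)$. The second is Doob's inequality for the reverse martingale $S_j/j$.
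\item[(F4)] \emph{Brownian motion.} For a standard Brownian motion $\mathcal W$ and $x>0$, the variable $\sup_{u\ge0}(\mathcal W(u)-xu)$ is exponential with rate $2x$.
\item[(F5)] \emph{The $M/D/1$ queue} \cite{A03}. Let $E_1,E_2,\dots$ be independent exponential variables of rate $\rho<1$. The stationary waiting time $U=\sup_{n\ge0}\sum_{i\le n}(1-E_i)$ is finite, and $\PP[U=0]=1-\rho$.
\end{enumerate}

In (F5), $U$ has the same distribution as $(U+1-E)^+$, with $E$ an independent copy of $E_1$. Hence $1-\rho=\PP[E\ge U+1]$, that is,
\begin{equation}\label{eq:md1}
\EE e^{-\rho U}=(1-\rho)e^{\rho}.
\end{equation}

For $m>0$ we shall repeatedly use the equivalence
\begin{equation}\label{eq:M}
A^\lambda(n)>m\iff M^\lambda(n,m):=\sum_{i\ge1}(X_i-m)1\{i+\lambda X_i\le n\}>0 .
\end{equation}
The average $A^\lambda$ of the delays $X_i$ equals $1/\lambda$ times the average $A^1$ of the delays $\lambda X_i$. So the upper bounds and limits in Theorems~\ref{thm:slot} and~\ref{thm:limit} need to be proved only for $\lambda=1$.

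The sharpness statements use one example. For an integer $L>x$, let $F_{L,x}$ give mass $x/L$ to the delay $1$ and the remaining mass to the delay $L+1$. Its mean is $L+1-x$. For an integer $\Lambda\ge1$ put $n_\Lambda=\Lambda(L+1)+1$. If the first $n_\Lambda$ delays all equal $L+1$, then $A^\lambda(n_\Lambda)=L+1$ for every $\lambda\le\Lambda$. Therefore, under $F_{L,x}$,
\begin{equation}\label{eq:example}
\PP\big[A^\lambda(n_\Lambda)=L+1\text{ for all }\lambda\le\Lambda\big]\ge(1-x/L)^{n_\Lambda}.
\end{equation}
The right-hand side tends to $e^{-\Lambda x}$ as $L\to\infty$.

\subsection{Proof of Theorem \ref{thm:poisson}}

Let $F$ be the delay distribution, let $m=\mu+x$, and let $r_i=s_i+X_i$. It suffices to bound the probability that $\widetilde A(t)>m$ for some $t$, because the bound is continuous in $x$. For $t>m$ define
\[
Q_t=\prod_{i:\ r_i\le t}\frac{t-m}{t-X_i}.
\]
The product is finite and all its factors are positive.

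Suppose that $\widetilde A(t)>m$. Then $t>m$, since some answered delay exceeds $m$. The geometric mean of the denominators is at most their arithmetic mean $t-\widetilde A(t)<t-m$, so $Q_t>1$. As $\widetilde A$ is a right-continuous step function, we may take $t$ rational. It is thus enough to prove that
\begin{equation}\label{eq:goal}
\PP[Q_t\ge1\text{ for some rational }t>m]\le e^{-\rho x}.
\end{equation}

The pairs $(r_i,X_i)$ form a Poisson process with intensity $\rho\,1\{r>y\}\,dr\,F(dy)$. Hence the delays answered by time $t$ form a Poisson process with intensity $\rho(t-y)^+F(dy)$. By the formula for its generating functional,
\begin{equation}\label{eq:EQ}
\EE Q_t=\exp\Big(\rho\int_{y<t}\Big(\frac{t-m}{t-y}-1\Big)(t-y)\,F(dy)\Big)
=\exp\big(\rho\,\EE[X-m;\,X<t]\big)\le e^{-\rho x}.
\end{equation}
The last step uses $X-m>0$ on $\{X\ge t\}$.

Let $\mathcal G_t$ be generated by the multiset of the delays answered by time $t$ and by all the pairs $(r_i,X_i)$ with $r_i>t$, without their labels $i$. Then $Q_t$ is $\mathcal G_t$-measurable, and $\mathcal G_t\subset\mathcal G_s$ for $s<t$. Given $\mathcal G_t$, the reply times of the answered interests are independent, and that of an interest with delay $y$ is uniform on $(y,t)$.

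Let $m<s<t$. Then $\EE[Q_s\mid\mathcal G_t]$ is a product with one factor for each delay $y$ answered by time $t$. If $y<s$, the factor is
\[
\frac{t-s}{t-y}\cdot1+\frac{s-y}{t-y}\cdot\frac{s-m}{s-y}=\frac{t-m}{t-y}.
\]
If $y\ge s$, the interest is not answered by time $s$ and the factor is $1$. This is less than $(t-m)/(t-y)$, because $y>m$. Consequently,
\[
\EE[Q_s\mid\mathcal G_t]\le Q_t .
\]
So $Q$ is a nonnegative supermartingale along any finite decreasing sequence of times in $(m,\infty)$. We apply (F1) and (\ref{eq:EQ}), and let the finite set increase to all rationals in $(m,\infty)$. This proves (\ref{eq:goal}).

For sharpness take $F_{L,x}$. With probability $(1-x/L)e^{-\rho x}$, the first interest has delay $L+1$ and no interest of delay $1$ is sent during $(s_1,s_1+L]$. In that case $\widetilde A(s_1+L+1)=L+1=\mu+x$. Now let $L\to\infty$.

\subsection{Proof of Theorem \ref{thm:slot}}

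Sharpness follows from (\ref{eq:example}) with $\Lambda=\lambda$. For the rest we take $\lambda=1$, omit it from the notation, and put $m=\mu+x$. As above, it suffices to treat strict inequalities.

\paragraph{Convergence.}
For every $H$, the set of indices counted in $A(n)$ lies between $\{i\le n-H:X_i\le H\}$ and $\{1,\dots,n\}$. Apply the strong law of large numbers and let $H\to\infty$. After division by $n$, the numerator of (\ref{eq:A}) tends to $\mu$ and the denominator tends to $1$.

\paragraph{Fixed time.}
If $n\le m$, then $A(n)\le m$. For $n>m$ let $Q=\prod_{i:\,i+X_i\le n}(n-m)/(n-X_i)$. As before, $A(n)>m$ implies $Q>1$. By independence and $1+z\le e^z$,
\[
\EE Q\le\exp\Big(\sum_{i\ge1}\EE\Big[\frac{X-m}{n-X};\,i\le n-X\Big]\Big)=\exp\big(\EE[X-m;\,X<n]\big)\le e^{-x}.
\]
Markov's inequality gives the first bound in (\ref{eq:slot}).

\paragraph{All times.}
We send the same interests at Poisson times. Fix $\rho\in(0,1)$. Let $E_i$ be independent exponential variables of rate $\rho$, independent of the delays, and put $s_i=E_1+\dots+E_i$ and $W_i=s_i-i$. For $\ell\ge1$ define the event
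\[
C_\ell=\Big\{\max_{1\le i\le\ell}W_i<1+\inf_{i>\ell}W_i\Big\}.
\]
Let $U'=\max_{1\le i\le\ell}(W_i-W_\ell)$ and $U''=\sup_{i>\ell}(W_{\ell+1}-W_i)$. Then $C_\ell=\{E_{\ell+1}>U'+U''\}$, and the three variables in this event are independent. Moreover, $U''$ is distributed as $U$ in (F5), and $U'$ is stochastically at most $U$. By (\ref{eq:md1}),
\begin{equation}\label{eq:cut}
\PP[C_\ell]=\EE e^{-\rho U'}\,\EE e^{-\rho U''}\ge(1-\rho)^2e^{2\rho}.
\end{equation}

Now fix a realization of the delays with $Z>m$. Let $n$ be the first index with $A(n)>m$, and put $\ell=n-\lfloor m\rfloor-1$. Every $i$ with $X_i>m$ and $i+X_i\le n$ satisfies $i\le\ell$. There is such an $i$, so $\ell\ge1$. Suppose that $C_\ell$ occurs, and put $w=\max_{1\le i\le\ell}W_i$ and $t=n+w$. We compare the slotted system at $n$ with the Poisson system at $t$.
\begin{itemize}
\item If $X_i>m$ and $i+X_i\le n$, then $i\le\ell$. Hence $s_i+X_i=W_i+i+X_i\le t$.
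\item If $X_i\le m$ and $i+X_i\ge n+1$, then $i>\ell$. Hence $s_i+X_i>(w-1)+(n+1)=t$.
\end{itemize}
So the Poisson system counts every positive term of $M(n,m)$ and counts no additional negative term. It follows that
\[
\sum_i(X_i-m)1\{s_i+X_i\le t\}\ge M(n,m)>0,
\]
that is, $\widetilde A(t)>m$. Since $\ell$ depends only on the delays, (\ref{eq:cut}) and Theorem~\ref{thm:poisson} give
\[
\PP[Z>m]\,(1-\rho)^2e^{2\rho}\le e^{-\rho x}.
\]
The choice $\rho=x/(x+2)$ yields $\PP[Z>m]\le\psi(x)$. Finally, $Z\ge\mu$ by the convergence proved above, and integration over $x$ gives the bound on $\EE Z$.

\subsection{Proof of Theorem \ref{thm:limit}}

Again $\lambda=1$ and $m=\mu+x$. Since $\EE Y^2=1$, the variables $(X-\mu)^2/\sigma^2$ are uniformly integrable. Hence $\EE Y=0$ and $\beta:=\EE[Y^2;Y<0]\in(0,1)$.

Put $y_i=X_i-m$ and $d_i=X_i-\lfloor m\rfloor$. Then $|y_i-d_i|<1$, and $y_i>0$ if and only if $d_i\ge1$. For $n\le\lfloor m\rfloor$ we have $M(n,m)\le0$. For $j\ge1$ we have $M(\lfloor m\rfloor+j,m)=S_j-B_j$, where
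\[
S_j=\sum_{i\le j}y_i,\qquad
B_j=\sum_{i\le j}y_i1\{d_i>j-i\}+\sum_{i>j}|y_i|\,1\{d_i\le j-i\}.
\]
All terms of $B_j$ are nonnegative, and
\begin{equation}\label{eq:SB}
\{Z>m\}=\{S_j>B_j\text{ for some }j\ge1\}.
\end{equation}
Uniform integrability implies the Lindeberg condition. The invariance principle for triangular arrays \cite{B68} therefore shows that $S_{\lfloor u\sigma^2\rfloor}/\sigma^2$ converges in distribution to $\mathcal W(u)-xu$, uniformly on compact intervals.

\paragraph{The boundary $B_j$.}
Counting the indices $i$ gives
\[
\EE B_j=\EE[y\min(d,j);\,d\ge1]+\EE[yd;\,d\le-1]\le\EE[yd]=(1+o(1))\sigma^2,
\]
where $(y,d)=(y_1,d_1)$. Fix $\eps\in(0,\beta/2)$ and $C>0$. Let $B_j^H\le B_j$ be obtained by keeping only the terms with $|d_i|\le H\sigma$. By uniform integrability we can choose $H$ so that, far enough along the sequence, $\EE B_j^H\ge(\beta-\eps)\sigma^2$ for all $j\ge1$ and $\EE B^H_j\ge(1-\eps)\sigma^2$ for $j\ge H\sigma$.

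The variable $B_j^H$ is a sum of at most $2H\sigma$ independent terms with values in $[0,H\sigma+1]$. By (F2), it falls below its mean by $\eps\sigma^2$ with probability at most $e^{-c\sigma}$, where $c=c(\eps,H)>0$. By a union bound, with probability tending to one,
\begin{equation}\label{eq:B}
B_j\ge(\beta-2\eps)\sigma^2\ \text{ for } j\le H\sigma,
\qquad
B_j\ge(1-2\eps)\sigma^2\ \text{ for } H\sigma\le j\le C\sigma^2 .
\end{equation}

\paragraph{Upper bound.}
If (\ref{eq:B}) holds and $Z>m$, then one of the following events occurs:
\[
\max_{j\le H\sigma}S_j>(\beta-2\eps)\sigma^2,\qquad
\max_{j\le C\sigma^2}S_j>(1-2\eps)\sigma^2,\qquad
\sup_{j>C\sigma^2}S_j>0 .
\]
By (F3), the first has probability $O(1/\sigma)$ and the third has probability at most $1/(Cx^2)$. By the invariance principle and (F4), the upper limit of the probability of the second is at most $e^{-2x(1-2\eps)}$. Letting $C\to\infty$ and $\eps\to0$ gives $\limsup\PP[Z>m]\le e^{-2x}$.

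\paragraph{Lower bound.}
Fix $u>0$ and let $j=\lfloor u\sigma^2\rfloor$. Since (\ref{eq:B}) holds for arbitrarily small $\eps$, we have $\EE(1-B_j/\sigma^2)^+\to0$. Together with the bound on $\EE B_j$, this shows that $B_j/\sigma^2\to1$ in probability. By (\ref{eq:SB}), for any finite set $J\subset(0,\infty)$,
\[
\liminf\PP[Z>m]\ge\PP\Big[\max_{u\in J}(\mathcal W(u)-xu)>1\Big].
\]
As $J$ increases to the positive rationals, the right-hand side tends to $e^{-2x}$ by (F4).

\subsection{Proof of Theorem \ref{thm:greedy}}

We omit the superscript $\lambda$. The index of router $k$ never exceeds $Z_k$, and the index of a router does not change while it is unused. Hence, for any routers $j$ and $k$,
\begin{equation}\label{eq:stop}
A_j(n)>Z_k\quad\Longrightarrow\quad N_j(t)\le n\ \text{ for all }t .
\end{equation}

\paragraph{Part (a).}
Since $A_j(n)\to\mu_j$, (\ref{eq:stop}) shows that a router with $\mu_j>Z_*$ is used finitely often. Thus $\Delta_\infty\le Z_*-\mu_*$, and Theorem~\ref{thm:slot} gives the tail bound. The gaps are bounded, so Fatou's lemma gives $\limsup R(T)/T\le\EE\Delta_\infty\le5/(2\lambda)$.

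For the last claim, let router 1 have the constant delay $L+1$ and let router 2 have the distribution $F_{L,x}$. The index of router 1 never exceeds $L+1$, and router 1 wins ties. On the event in (\ref{eq:example}) with $\Lambda=\lambda$, router 2 receives at most $n_\lambda$ interests, so $\Delta_\infty=x$. Let $L\to\infty$.

\paragraph{Part (b).}
We may assume $V<\infty$. Fix a router $j$ with $\Delta_j\ge2/\lambda$, and let $X$ be its generic delay. Put $\delta=\Delta_j/2$, $m=\mu_*+\delta$, $y=X-m$ and
\[
b=\EE[Xy]=\sigma_j^2+\mu_j\delta=\EE y^2+m\delta .
\]
Let $\tau_j=\min\{n:A_j(n)>m\}$ and $\theta=\delta/(2b)$. Then $\theta y\ge-\theta m\ge-1/2$ and $\theta\,\EE y^2\le\delta/2$. By (\ref{eq:M}), Markov's inequality, independence and $1+z\le e^z$,
\[
\PP[\tau_j>n]\le\EE e^{-\theta M_j(n,m)}\le\exp\big(\EE[(n-\lambda X)^+(e^{-\theta y}-1)]\big).
\]
Let $n\ge2\lambda b/\delta$. Then $n\ge\lambda m$, so $y(n-\lambda X)^+\ge y(n-\lambda X)$. Using $e^{-z}-1\le-z+z^2$ for $z\ge-1$, we bound the exponent by
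\[
-\theta(n\delta-\lambda b)+\theta^2n\,\EE y^2\le-\frac{\delta^2}{4b}\Big(n-\frac{2\lambda b}\delta\Big).
\]
Summing over $n$ gives $\EE\tau_j\le1+2\lambda b/\delta+4b/\delta^2$. As $\Delta_j\ge2/\lambda$ and $\mu_j\ge1$,
\[
\Delta_j\,\EE\tau_j\le\Delta_j+12\lambda b\le12\lambda(\sigma_j^2+\mu_j\Delta_j).
\]

Let $\Gamma=2\max(1/\lambda,\,Z_*-\mu_*)$. If $\Delta_j\ge\Gamma$, then $Z_*\le\mu_*+\Delta_j/2$, so $N_j(T)\le\tau_j$ by (\ref{eq:stop}). Hence
\[
\sum_j\Delta_jN_j(T)\le T\Gamma+\sum_{j:\,\Delta_j\ge2/\lambda}\Delta_j\tau_j .
\]
By Theorem~\ref{thm:slot},
\[
\EE\Gamma\le\frac2\lambda\Big(1+\int_1^\infty\psi(x)\,dx\Big)=\frac2\lambda\Big(1+\frac{17}{4e}\Big)<\frac6\lambda .
\]
Taking expectations proves (b).

\paragraph{Part (c).}
If $Z_k<Z_j$ for all $j\ne k$, then by (\ref{eq:stop}) only router $k$ is used infinitely often. By Theorem~\ref{thm:limit} and independence, the vector $(Z_k-\mu_*)_k$ converges in distribution to $(\delta_k+\xi_k/(2\lambda))_k$. The smallest coordinate of the limit is almost surely unique, and the claim follows. For two routers, $\PP[\xi_1-\xi_2>2\lambda\delta]=\frac12e^{-2\lambda\delta}$.

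\subsection{Proof of Theorem \ref{thm:plain}}

Let $L\ge4r^2$ be a perfect square and put $L'=L+\sqrt L$. Router 1 has delay $2$ or $L$, and router 2 has delay $1$ or $L'$, each value with probability $1/2$. We call these delays short and long. Router 1 is better, with gap $(\sqrt L-1)/2$.

Let $G$ be the event that each router has a short delay among its first $r-1$ interests, and that more than half of the first $r$ delays of router 1 are long. Then
\[
\PP[G]\ge\PP[\mathrm{Bin}(r,1/2)>r/2]-2^{2-r}\ge9/32 .
\]
Indeed, the binomial probability is $1/2$ for odd $r$ and at least $22/64$ for even $r\ge6$.

On $G$, both routers have replied by the end of slot $2r-1$. In slots $2r,\dots,L'$ the index of router 2 equals $1$ and that of router 1 is at least $2$, so router 2 is used. By slot $L'$ all $r$ replies of router 1 have arrived. From then on, as long as it is unused, its index is at least $L(\frac12+\frac1{2r})$.

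Let $h_n$ be the number of long delays among the first $n$ delays of router 2. Let $G'$ be the event that $h_n/(n-1)\le\frac12+\frac1{4r}$ for all $n\ge L$. By the strong law, $\PP[G']\to1$ as $L\to\infty$.

Suppose that $G\cap G'$ occurs and that router 2 has been used in all the slots $2r,\dots,t-1$, where $t>L'$. It has received $n=t-r\ge L$ interests. All those with a short delay have been answered, except possibly the last. So the fraction of long delays among its replies is at most $h_n/(n-1)$, and its index is at most $1+L'(\frac12+\frac1{4r})$. For large $L$ this is below $L(\frac12+\frac1{2r})$, and router 2 is used in slot $t$ as well.

By induction, router 1 is never used again on $G\cap G'$. For large $L$ this event has probability at least $1/4$ and the gap is at least $x$.

\subsection{Proof of Theorem \ref{thm:log}}

Write $X=X_{j,1}$. By dominated convergence, $g_j(u,m)/u\to\mu_j-m$ as $u\to\infty$. So $g_j(u,m)>0$ for large $u$ whenever $m<\mu_j$, and in particular $u_j<\infty$. If $\sigma_j^2<\infty$ and $u\ge\mu_*$, then
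\[
g_j(u,\mu_*)\ge\EE[(X-\mu_*)(u-X)]=(u-\mu_j)\Delta_j-\sigma_j^2 ,
\]
which gives the bound on $u_j$.

\paragraph{Part (a).}
For $m>0$, let $C(m,\Lambda)$ be the number of $n\ge0$ such that $A_j^\lambda(n)\le m$ for some $\lambda\le\Lambda$. We first show that
\begin{equation}\label{eq:count}
g_j(u,m)>0\quad\Longrightarrow\quad\EE C(m,\Lambda)\le\Lambda u+O(1)\quad\text{as }\Lambda\to\infty .
\end{equation}
Put $g=g_j(u,m)>0$, which forces $u>m$. Since $(X-m)(u-X)\le(X-m)(u-m)$, we have $\EE[X-m;X\le u]\ge g/(u-m)\ge g/u$.

Let $\lambda\le\Lambda$ and $n\ge\Lambda u$. Deleting the terms with $X_{j,i}>u$ can only decrease $M_j^\lambda(n,m)$. What remains is a sum of at most $n$ independent terms with values in $[-m,u-m]$. Its mean is
\[
\EE[(X-m)(n-\lambda X);\,X\le u]=(n-\lambda u)\,\EE[X-m;\,X\le u]+\lambda g\ge ng/u .
\]
By (F2), $\PP[A_j^\lambda(n)\le m]\le e^{-cn}$ with $c=2g^2/u^4$. Hence
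\[
\EE C(m,\Lambda)\le\Lambda u+1+\Lambda\sum_{n\ge\Lambda u}e^{-cn},
\]
which proves (\ref{eq:count}).

Take any $u$ with $g_j(u,\mu_*)>0$. By continuity, $g_j(u,m_1)>0$ for some $m_1>\mu_*$. By the assumption on $\lambda_t$, there are $m_2\in(\mu_*,\mu_j)$ and $\eta>0$ such that $\lambda_t(m_2-\mu_*)\ge(1+\eta)\ln t$ for large $t$. Choose $u'$ with $g_j(u',m_2)>0$. For a fixed $t_1$, let $G$ be the event that $Z_*^\lambda\le m_1$ for all $\lambda\ge\lambda_{t_1}$.

If $I_t=j$, then $A_j^{\lambda_t}(N_j(t))\le Z_*^{\lambda_t}$. Different slots with $I_t=j$ have different values of $N_j(t)$. Therefore
\[
N_j(T)\le t_1+C(m_1,\lambda_T)+1\{G^c\}\,C(m_2,\lambda_T)+\sum_{t\ge0}1\{Z_*^{\lambda_t}>m_2\}.
\]
By Theorem~\ref{thm:slot}, the last sum has mean at most $\sum_t\psi(\lambda_t(m_2-\mu_*))<\infty$. The event $G$ is independent of the delays of router $j$. Using (\ref{eq:count}) and Theorem~\ref{thm:slot} once more, we obtain
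\[
\limsup_{T\to\infty}\frac{\EE N_j(T)}{\lambda_T}\le u+u'\sum_{\lambda\ge\lambda_{t_1}}\psi\big(\lambda(m_1-\mu_*)\big).
\]
Let $t_1\to\infty$, and then take the infimum over $u$.

\paragraph{Part (b).}
Let router 1 have the constant delay $L+1$ and let router 2 have the distribution $F_{L,\Delta}$. Put $\Lambda=\lambda_T$. On the event in (\ref{eq:example}), router 2 receives at most $n_\Lambda=O(\ln T)$ interests before slot $T$. Hence, for large $T$,
\[
R(T)\ge\Delta\,(T-n_\Lambda)(1-\Delta/L)^{n_\Lambda}\ge c\,T^{\,1+a(L+1)\ln(1-\Delta/L)},
\]
where $c>0$ does not depend on $T$. The exponent tends to $1-a\Delta$ as $L\to\infty$, so it exceeds $\gamma$ for a suitable $L$.

\end{document}
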